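# The width of calibrated confidence intervals under partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated confidence intervals are obtained by refitting an isotonic regression with the test label placed at both ends of a prediction interval. They remain valid for partially ordered covariates, for instance when several base models are recalibrated jointly, but existing bounds on their width require a total order. We determine the worst-case expected width for every partial order and every covariate distribution, up to logarithmic factors and universal constants. For $N$ observations with labels in $[0,1]$, it is $1/N$ times the expected size of the largest union of $k$ antichains in a sample of size $N/k$, maximized over $k$. For binary labels, the same formula holds with $N/k^2$ in place of $N/k$. With $d\ge2$ base models, this gives the rates $N^{-1/(d+1)}$ and $N^{-1/d}$. We also show that suitable prediction intervals restore the faster rate for real-valued labels, and we characterize the covariate distributions under which the width always vanishes.

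## 1 Introduction

A prediction $G$ of a label $Y$ is calibrated if $\mathbb E[Y\mid G]=G$. Informative predictions with this property cannot in general be computed from a finite sample, but sets that contain one can. For binary labels, this is achieved by Venn-Abers predictors (Vovk and Petej, 2014). Extensions to real-valued labels were given by van der Laan and Alaa (2024), Petej and Vovk (2026) and Gavrilopoulos and Ziegel (2026).

The last of these works regresses the labels isotonically on the output of one base model, with the test label set to each endpoint of a prediction interval. The two fitted values delimit a *calibrated confidence interval*. In an insurance case study, the authors compare three base models and find that none gives uniformly narrower intervals.

The choice between models could be avoided by fitting a function that is increasing in all of them. This is isotonic regression under the componentwise order. It is still in-sample calibrated, and its in-sample error is no larger than that of any single recalibrated model. We ask what this costs in width and, more generally, which feature of a partial order determines the width.

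To our knowledge, all existing bounds concern total orders. Allen et al. (2025) obtain the rate $n^{-1/6}$ for conformal isotonic distributional regression. Gavrilopoulos and Ziegel (2026, Theorem 5.1) show that the expected width vanishes under an assumption on the number of fitted levels. For binary labels, Rossellini et al. (2026) analyze this number, and arXiv:2612.43267 bounds the excess loss of Venn-Abers predictions by a multiple of $n^{-1/2}$.

A related literature studies the estimation error of multivariate isotonic regression (Chatterjee et al., 2018; Han et al., 2019; Deng and Zhang, 2020; Han, 2021). For lattices and nearly uniform designs in dimension $d\ge2$, the squared error is $n^{-1/d}$ up to logarithms, with a lower bound that comes from one large antichain. One antichain does not determine the width, even for those designs. We show that the right quantities are the unions of $k$ antichains studied by Greene and Kleitman (1976), evaluated on subsamples whose size depends on $k$. Our upper bounds assume neither a geometric structure nor a monotone regression function.

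Section 2 introduces the intervals and these combinatorial quantities. Section 3 states the main results, and Section 4 applies them to several base models. Proofs are in the appendices.

## 2 Isotonic calibration under a partial order

Let $\mathcal X$ be a standard Borel space with a partial order $\preceq$ that is a Borel subset of $\mathcal X^2$. Write $\uparrow x=\{x':x'\succeq x\}$ and $\downarrow x=\{x':x'\preceq x\}$. An *upper set* is a Borel set that contains $\uparrow x$ whenever it contains $x$.

Unless stated otherwise, $(X_1,Y_1),\dots,(X_N,Y_N)$ are iid, $N=n+1\ge3$, and $P$ is the law of $X_i$. The first $n$ pairs form the calibration set, and $Y_N$ is unobserved. If $X_i$ collects the outputs of base models, we condition on their independent training set. The letters $c,C$ denote positive universal constants.

### 2.1 Calibrated confidence intervals

For $y\in\mathbb R^N$, let $\mathsf{iso}(y)$ be its Euclidean projection onto the vectors $\theta$ with $\theta_i\le\theta_j$ whenever $X_i\preceq X_j$. We use the following standard facts (Barlow et al., 1972). The map $\mathsf{iso}$ is continuous and preserves componentwise inequalities. Moreover, $\theta=\mathsf{iso}(y)$ satisfies

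$$\sum_{i:X_i\in U}(y_i-\theta_i)\le0,\qquad \sum_i(y_i-\theta_i)\varphi(\theta_i)=0\tag{1}$$

for all upper sets $U$ and all functions $\varphi$. For $Y\in[0,1]$, the population projection is an increasing Borel function $\theta^\star:\mathcal X\to[0,1]$. For upper sets $U$ and bounded Borel $\varphi$, it satisfies (Brunk, 1965)

$$\mathbb E[(Y-\theta^\star(X))1_U(X)]\le0,\qquad \mathbb E[(Y-\theta^\star(X))\varphi(\theta^\star(X))]=0.\tag{2}$$

**Algorithm 1** (Calibrated confidence intervals under a partial order).

*Input:* Calibration set, test covariate $X_N$, and a prediction interval $[\ell,h]$ computed from them.

1. For $y\in\{\ell,h\}$, compute $T_y=\mathsf{iso}(Y_1,\dots,Y_n,y)_N$.

*Output:* The interval $[T_\ell,T_h]$, of width $w=T_h-T_\ell$.

By (1) and exchangeability, $T_{Y_N}$ is calibrated if the labels are integrable. It lies in $[T_\ell,T_h]$ whenever $Y_N\in[\ell,h]$. This is an instance of Gavrilopoulos and Ziegel (2026, Theorem 2.2).

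### 2.2 Unions of antichains

An *antichain* is a set of pairwise incomparable points.

**Definition 2.1.** For an integer $k\ge1$ and a real $m>0$, let $D(k,m)$ be the expected size of the largest union of $k$ antichains in the set $\{X_1,\dots,X_{\lceil m\rceil}\}$. Repeated values count once. Define

$$\Psi_1=\frac1N\max_{k\ge1}D\Big(k,\frac Nk\Big),\qquad \Psi_2=\frac1N\max_{k\ge1}D\Big(k,\frac N{k^2}\Big).$$

We have $1\le D(k,m)\le\lceil m\rceil$. Discarding the smallest antichains from a union gives the second of the following properties:

$$D(k,m)\text{ increases in }k\text{ and }m,\qquad D(k,m)/k\text{ decreases in }k.\tag{3}$$

These quantities involve no labels. The largest union of $k$ antichains can be computed by a minimum-cost flow (Frank, 1980).

## 3 Width of the intervals

### 3.1 Worst-case width

Take $[\ell,h]=[0,1]$. Let $W_{[0,1]}$ be the supremum of $\mathbb E[w]$ over all laws of $(X,Y)$ with $X\sim P$ and $Y\in[0,1]$. Define $W_{\{0,1\}}$ in the same way for binary labels.

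**Theorem 3.1.** *For every $(\mathcal X,\preceq)$, every $P$ and every $N\ge3$,*

$$\frac{c\,\Psi_1}{\log^2N}\le W_{[0,1]}\le C\,\Psi_1\log N,\qquad \frac{c\,\Psi_2}{\log^2N}\le W_{\{0,1\}}\le C\,\Psi_2\log^3N.$$

*The first upper bound holds for all exchangeable samples, in the form*

$$\mathbb E[w]\le\frac{40}N\sum_{j\ge0:\,2^j\le N}D(2^j,N/2^j).\tag{4}$$

*Both lower bounds remain true if the regression function is required to be increasing.*

The subsample sizes have an informal explanation. Cut the range of the fit into $k$ layers of height $1/k$. A unit change in one label can lift about $k$ points by one layer. Binary labels are pooled more heavily, because their average fluctuates by $1/k$ over $k^2$ points. The subsample keeps about one point from each such block, and the antichains count the blocks.

**Remark 3.1.** The binary lower bound holds for every permutation-equivariant procedure whose in-sample squared error never exceeds that of isotonic regression; see Appendix D. Within this class, Algorithm 1 therefore has minimax width up to logarithmic factors, for every order and every $P$.

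### 3.2 The role of the prediction interval

The slower rate $\Psi_1$ is attained by noiseless labels, for which $[0,1]$ is a poor prediction interval. Let $p_\ell$ and $p_h$ be the probabilities of $\{Y_N\le\ell\}$ and $\{Y_N\ge h\}$, conditionally on the calibration set and $X_N$.

**Theorem 3.2.** *For every law with $Y\in[0,1]$ and every prediction interval,*

$$\mathbb E\big[p_\ell\,p_h\,(h-\ell)\,w\big]\le C\,\Psi_2\log^3N.$$

For example, suppose that $\ell$ and $h$ are conditional quantiles at levels $\alpha/2$ and $1-\alpha/2$, and that $h-\ell\ge\sigma>0$. Then $\mathbb E[w]\le C\alpha^{-2}\sigma^{-1}\Psi_2\log^3N$.

### 3.3 When the width vanishes

Call a Borel set $S$ an *essential antichain* if $P(S)>0$ and two independent draws from $P(\cdot\mid S)$ are almost surely incomparable. Equal points count as comparable.

**Theorem 3.3.**

*(a) Suppose that there is no essential antichain. If $\mathbb E|Y|<\infty$ and the endpoints $\ell,h$ are uniformly integrable over $N$, then $\mathbb E[w]\to0$ as $N\to\infty$.*

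*(b) If $S$ is an essential antichain, there is a binary label law under which $\mathbb P([T_0,T_1]=[0,1])\ge P(S)$ for every $N$.*

Total orders have no essential antichain. Hence part (a) extends Theorem 5.1 of Gavrilopoulos and Ziegel (2026) for iid data, with no condition on the number of levels. By the Lebesgue density theorem, it also covers every density on $\mathbb R^d$ under the componentwise order.

## 4 Joint recalibration of several base models

For one continuously distributed score, $D(k,m)=\min(k,\lceil m\rceil)$. Thus $\Psi_1\asymp N^{-1/2}$ and $\Psi_2\asymp N^{-2/3}$. For several scores, we make an assumption that allows them to be close to each other.

**Assumption 1.** The covariates lie in $[0,1]^d$, $d\ge2$, with the componentwise order. For some $\eta\in(0,1]$ and $M\ge1$, any two coordinates of $X$ differ by at most $\eta$, and $X$ has a density bounded by $M\eta^{1-d}$.

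Strictly increasing transformations of the individual scores do not affect Algorithm 1. The case $\eta=1$ therefore covers continuous scores with a bounded copula density.

**Corollary 4.1.** *Under Assumption 1, up to powers of $\log N$ and constants depending on $d$ and $M$,*

$$W_{[0,1]}\approx N^{-1/2}+\Big(\frac{\eta^{d-1}}N\Big)^{1/(d+1)},\qquad W_{\{0,1\}}\approx N^{-2/3}+\Big(\frac{\eta^{d-1}}N\Big)^{1/d}.$$

*For $\eta=1$, we have $W_{[0,1]}\asymp N^{-1/(d+1)}$ without logarithmic factors.*

Consider binary labels and $\eta=N^{-1/3}$, the usual accuracy of isotonic regression. A second base model then leaves the rate $N^{-2/3}$ unchanged, whereas a third slows it to $N^{-5/9}$.

## 5 Discussion

We have expressed the worst-case width of isotonic calibrated confidence intervals through the order relations among unlabeled covariates. The cost of adding a base model can therefore be examined before any calibration labels are used.

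The logarithmic gaps in Theorem 3.1 remain open. It would also be useful to describe the width under a fixed label law, which can be much smaller than the worst case.

## References

Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R. and Ziegel, J. (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

Brightwell, G. (1992). Random $k$-dimensional orders: width and number of linear extensions. *Order* 9.

Brunk, H. D. (1965). Conditional expectation given a $\sigma$-lattice and applications. *Ann. Math. Statist.* 36.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli* 24.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* 48.

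Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *J. Amer. Statist. Assoc.* 81.

Frank, A. (1980). On chain and antichain families of a partially ordered set. *J. Combin. Theory B* 29.

Gavrilopoulos, G. and Ziegel, J. (2026). Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703.

Greene, C. and Kleitman, D. J. (1976). The structure of Sperner $k$-families. *J. Combin. Theory A* 20.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Kleitman, D. J. (1969). On Dedekind's problem: the number of monotone Boolean functions. *Proc. Amer. Math. Soc.* 21.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.

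Petej, I. and Vovk, V. (2026). Inductive Venn-Abers and related regressors. arXiv:2605.06646.

Rossellini, R., Barber, R. F., Ren, Z. and Soloff, J. A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.

van der Laan, L. and Alaa, A. (2024). Self-calibrating conformal prediction. *NeurIPS*.

Vovk, V. and Petej, I. (2014). Venn-Abers predictors. *UAI*.

*When does conformal recalibration improve proper scores?* Preprint, arXiv:2612.43267.

## A Proof of Theorem 3.1: upper bound for labels in $[0,1]$

**Lemma A.1.** *Let the sample be exchangeable and $\theta=\mathsf{iso}(Y_1,\dots,Y_N)$. Let $r\le N$ be a positive integer, and let $I$ be a union of $k$ disjoint intervals of length at most $\varepsilon$. Then*

$$\mathbb P(\theta_N\in I,\ T_{Y_N+r\varepsilon}-\theta_N>2\varepsilon)\le 4rD(k,N/r)/N.$$

*The same bound holds for $\theta_N-T_{Y_N-r\varepsilon}$.*

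*Proof.* Call $i$ *sensitive* if $\theta_i\in I$ and adding $r\varepsilon$ to $Y_i$ raises the $i$-th fitted value by more than $2\varepsilon$. For such $i$, let $V_i$ consist of the indices $j$ such that $X_j\succeq X_i$ and $\theta_j$ lies in the same interval as $\theta_i$. No fitted value decreases, and by (1) the total increase is $r\varepsilon$. Every fitted value in $V_i$ increases by more than $\varepsilon$, so $|V_i|<r$.

Draw $m=\lceil N/(2r)\rceil$ indices uniformly without replacement. A sensitive $i$ is the only drawn element of $V_i$ with probability at least

$$\frac mN\Big(1-\frac{(r-1)(m-1)}{N-1}\Big)\ge\frac1{4r}.$$

The covariates of the indices for which this happens are distinct and form one antichain per interval. The expected number of sensitive indices is therefore at most $4rD(k,m)$, and exchangeability gives the claim. For the second claim, reverse the order and the signs of the labels. ∎

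Apply the lemma with $I=[0,1]$, $r=k$ and $\varepsilon=1/k$. Since $T_1\le T_{Y_N+1}$, summing over powers of two $k\le N$ gives

$$\mathbb E[T_1-\theta_N]\le\frac4N+\sum_k\frac4k\,\mathbb P\Big(T_1-\theta_N>\frac2k\Big)\le\frac4N+\frac{16}N\sum_kD(k,N/k).$$

The same holds for $\theta_N-T_0$, which proves (4). ∎

## B Approximating upper sets

### B.1 A query procedure

The following procedure is modeled on the counting arguments of Kleitman (1969) and Kleitman and Winston (1982). Fix a Borel set $B$, a measure $Q\le P$ and $\delta_0\in(0,1]$. Put $\delta_j=4^j\delta_0$, and let $J\ge0$ be minimal with $\delta_J\ge1$.

Given an upper set $U$, start from $R=B$ and run stages $j=J,\dots,0$. In stage $j$, repeat the following step for as long as possible. Choose $x\in R$ with

$$Q(R\,\cap\uparrow x)>\delta_j\quad\text{and}\quad Q(R\,\cap\downarrow x)>\delta_j,$$

by a fixed rule that depends only on earlier answers, and ask whether $x\in U$. If so, delete $\uparrow x$ from $R$. Otherwise, delete $\downarrow x$.

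Let $R_j$ be the undecided set left after stage $j$. By construction:

* **(Q1)** $R_J=B$, and stage $j<J$ asks at most $Q(R_{j+1})/\delta_j$ questions.
* **(Q2)** The answers up to the end of stage $j$ determine a partition of $B$ into $B_j^-,R_j,B_j^+$. Here $B_j^+\subseteq U$ is upward closed in $B$, and $B_j^-\subseteq B\setminus U$ is downward closed in $B$.
* **(Q3)** Every $x\in R_j$ has $Q(R_j\,\cap\uparrow x)\le\delta_j$ or $Q(R_j\,\cap\downarrow x)\le\delta_j$.

### B.2 A localized deviation bound

Let $Y\in[0,1]$, $t\in(0,1)$ and $s\in\{n,N\}$. Put

$$\zeta=Y-t,\qquad Q(A)=\mathbb E[|\zeta|1_A(X)],\qquad \nu(f)=\sum_{i\le s}\big(f(X_i,Y_i)-\mathbb Ef(X,Y)\big).$$

Then $Q\le P$. Take $\delta_0=1/N$, so that $J=\lceil\log_4N\rceil$. Let $a_j(B)$ be the expected size of the largest antichain in $B\cap\{X_i:i\le\lceil N/4^j\rceil\}$. Expectations of suprema are outer expectations.

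**Lemma B.1.** *Let $k=2^{j_0}$ with $0\le j_0\le J$. Suppose that $A_U=B\cap U$ for all upper sets $U$, or that $A_U=B\setminus U$ for all $U$. Then*

$$\mathbb E\sup_U\Big\{|\nu(\zeta1_{A_U})|-\frac{sQ(A_U)}{10k}\Big\}\le C\sum_{j=0}^J\min(2^j,k)\,a_j(B).$$

*Proof.* Write $a_j=a_j(B)$. We first show that

$$Q(R_j)\le8\delta_ja_j.\tag{5}$$

Let $R'$ be the set of points of $R_j$ that satisfy the first alternative in (Q3). Draw $m=\lceil1/(2\delta_j)\rceil$ points from $P$, and keep each with probability $1_{R_j}\,dQ/dP$. The kept points with no other kept point weakly above them form an antichain. Its expected size is at least $mQ(R')(1-(m-1)\delta_j)\ge Q(R')/(4\delta_j)$. The second alternative is symmetric, and (5) follows.

By (Q1), at most $H_j=32\sum_{i>j}a_i$ questions are asked up to the end of stage $j$. There are thus at most $2^{H_j}$ possible answer strings.

Let $\mathcal G$ be a finite family of functions bounded by one, and let $\lambda\in(0,1]$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\pm\lambda\nu(f)}\le e^{\lambda^2s\mathbb Ef^2}$. By Jensen's inequality,

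$$\mathbb E\max_{f\in\mathcal G}\{|\nu(f)|-\lambda s\,\mathbb Ef^2\}\le\log(2|\mathcal G|)/\lambda.\tag{6}$$

Note that $\mathbb E[\zeta^21_A]\le Q(A)$. We split $A_U$ into pieces and bound the expected supremum for each.

* The piece $A_U\setminus R_{j_0}$ is determined by the answers up to stage $j_0$. Together with the subtracted term, it contributes at most $20kH_{j_0}$, by (6) with $\lambda=1/(10k)$.
* For $j<j_0$, the piece $A_U\cap(R_{j+1}\setminus R_j)$ is determined by the answers up to stage $j$. By (5), and (6) with $\lambda=2^{-j}$, it contributes at most $2^j(32a_{j+1}+2H_j)$.
* The last piece satisfies $|\nu(\zeta1_{A_U\cap R_0})|\le\nu(|\zeta|1_{R_0})+2sQ(R_0)$. By (5), and (6) with $\lambda=1$, it contributes at most $24a_0+2H_0$.

Here we used $\log(2\cdot2^{H_j})\le2H_j$ for $H_j\ge1$. If $H_j<1$, no question has been asked. The corresponding piece is then empty or, in the last case, $R_0=B$ and $\mathbb E\nu(|\zeta|1_{R_0})=0$, so the bounds still hold. Finally, $\sum_{j\le j_0}2^jH_j\le64\sum_i\min(2^i,k)a_i$. ∎

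As in Han (2021), we study the fit through its level sets. Put $U^\star=\{\theta^\star>t\}$ and

$$f_U=\zeta(1_{U^\star}-1_U),\qquad\mathcal E(U)=\mathbb Ef_U,\qquad Z_s(t)=\sup_U\Big\{\frac{|\nu(f_U)|}s-\frac{\mathcal E(U)}2\Big\}.$$

**Proposition B.2.** *We have $\mathcal E(U)\ge0$ for all upper sets $U$, and*

$$\int_{1/N}^{1-1/N}\frac{\mathbb EZ_s(t)}{\min(t,1-t)}\,dt\le C\,\Psi_2\log^3N.$$

*Proof.* Reversing the order and replacing $Y$ by $1-Y$ leaves $\Psi_2$ unchanged. It exchanges $Z_s(t)$ and $Z_s(1-t)$ for all but countably many $t$. It therefore suffices to integrate over $t\le1/2$.

Let $K=2^J$ and $\gamma=\log(\theta^\star/t)\in[-\infty,\infty)$. Cut the range of $\gamma$ at $0,\pm1/K,\pm2/K,\pm4/K,\dots,\pm1$ into right-closed intervals. This partitions $\mathcal X$ into $2J+4$ bands, to which we assign indices:

* the two outer bands have index $k=1$;
* the bands on which $|\gamma|$ lies between $1/k$ and $2/k$ have index $k$;
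* the two inner bands have index $k=K$.

For a band $B$, put $A_U=B\setminus U$ if $B\subseteq U^\star$, and $A_U=B\cap U$ otherwise. Then $f_U1_B=\pm\zeta1_{A_U}$. Write $\mathcal E_B=\mathbb E[f_U1_B]$.

If $B=\{u<\theta^\star\le u'\}$, then $(B\cap U)\cup\{\theta^\star>u'\}$ is an upper set. By (2), $\mathbb E[(Y-\theta^\star)1_{B\cap U}]\le0$ and $\mathbb E[(Y-\theta^\star)1_B]=0$. Consequently,

$$\mathcal E_B\ge\mathbb E[|\theta^\star-t|1_{A_U}]\ge0.$$

This holds for every $t$ and proves the first claim.

Outside the inner bands, $|\theta^\star-t|\ge t/(2k)$. Since $|\zeta|\le\zeta+2t$, we obtain $Q(A_U)\le\mathcal E_B+2tP(A_U)\le5k\mathcal E_B$. On the inner bands, we use $Q(A_U)\le P(B)$. Lemma B.1 now gives

$$s\,\mathbb EZ_s(t)\le C\sum_B\sum_{j=0}^J\min(2^j,k)\,a_j(B)+\sum_{B\text{ inner}}\frac{NP(B)}{10K},\tag{7}$$

where $k$ is the index of $B$.

We integrate (7) with respect to $dt/t=d\log t$. For a band other than the outer ones, shifting $\log t$ by multiples of $1/k$ produces disjoint sets. At most $\lceil k\log N\rceil$ shifts are needed, so their values of $a_j$ sum to at most $D(\lceil k\log N\rceil,N/4^j)$. By (3),

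$$\int_{1/N}^{1/2}a_j(B)\frac{dt}t\le\frac{2\log N}k\,D(k,N/4^j).$$

For the outer bands, this follows from $a_j(B)\le D(1,N/4^j)$. Again by (3),

$$\min(2^j,k)\,D(k,N/4^j)/k\le D(2^j,N/4^j)\le N\Psi_2.$$

The double sum in (7) has $O(\log^2N)$ terms, so it contributes at most $CN\Psi_2\log^3N$. For an inner band, $\int P(B)\,dt/t\le1/K$. The last sum thus contributes at most $N/K^2\le1\le N\Psi_2$. ∎

## C Proofs of the upper bounds involving $\Psi_2$

### C.1 Binary labels in Theorem 3.1

Fix $t\in(0,1)$. For upper sets $U$, let $F(U)=\sum_{i\le n}(Y_i-t)1_U(X_i)$ and $\Delta(U)=\max_{U'}F(U')-F(U)$. Write $T_y(x)$ for $T_y$ when $X_N=x$, and put $U_y=\{x:T_y(x)>t\}$ for $y\in\{0,1\}$.

**Lemma C.1.** *The sets $U_0\subseteq U_1$ are upper sets. They satisfy $\Delta(U_y)\le a$, where $a$ is the size of the largest antichain in $\{X_1,\dots,X_n\}$.*

*Proof.* By (1), $\{i:\mathsf{iso}(y)_i>t\}$ is the smallest upper set of indices that maximizes the sum of $y_i-t$. Hence $T_y(x)>t$ if and only if

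$$\max_{U\ni x}F(U)-\max_{U\not\ni x}F(U)>t-y.$$

It follows that $U_1$ is the union of all upper sets with $\Delta<1-t$, and $U_0$ is the intersection of all upper sets with $\Delta\le t$. Both are upward closed. They are Borel because membership depends only on the order relations between $x$ and $X_1,\dots,X_n$.

Choose a minimal nonempty subfamily whose union contains the same calibration points as $U_1$. If it has more than one member, each member contains a calibration point that lies in no other member. These points form an antichain, so the subfamily has at most $a$ members. The same argument, applied to complements, works for $U_0$.

Finally, $\Delta\ge0$ and $\Delta(U\cup U')+\Delta(U\cap U')=\Delta(U)+\Delta(U')$. Thus $\Delta$ is subadditive under unions and intersections, and each member has $\Delta\le1$. ∎

The lemma gives $\sum_{i\le n}f_{U_y}(X_i,Y_i)\le a$. By the definition of $Z_n(t)$,

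$$\mathcal E(U_y)\le2a/n+2Z_n(t).$$

Let $\Phi(U)=\mathbb E[\zeta1_U(X)]$ for fixed $U$, and let $\Phi^\circ=\mathbb E[(Y_N-t)1\{T_{Y_N}>t\}]$. Exchangeability gives

$$\Phi^\circ=\mathbb E\max_U\frac1N\sum_{i\le N}(Y_i-t)1_U(X_i)\le\Phi(U^\star)+\mathbb EZ_N(t).$$

The test pair is independent of $U_0$ and $U_1$. Separating the two values of $Y_N$ therefore yields

$$\begin{aligned}\Phi^\circ-\mathbb E\Phi(U_1)&=t\,\mathbb P(Y_N=0,\ T_0\le t<T_1),\\ \Phi^\circ-\mathbb E\Phi(U_0)&=(1-t)\,\mathbb P(Y_N=1,\ T_0\le t<T_1).\end{aligned}$$

We add these identities and use $\mathcal E(U)=\Phi(U^\star)-\Phi(U)$ to obtain

$$\min(t,1-t)\,\mathbb P(T_0\le t<T_1)\le2\,\mathbb EZ_N(t)+4\,\mathbb EZ_n(t)+4D(1,N)/n.$$

Now $\mathbb E[w]=\int_0^1\mathbb P(T_0\le t<T_1)\,dt$, and the values of $t$ outside $[1/N,1-1/N]$ contribute at most $2/N$. Proposition B.2 completes the proof. ∎

### C.2 Proof of Theorem 3.2

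Given the covariates, draw an independent copy $Y_1',\dots,Y_N'$ of the labels. Let $\theta=\mathsf{iso}(Y_1,\dots,Y_N)$. Since $T_y$ increases in $y$,

$$\mathbb E[(Y_N-Y_N')\theta_N]=\tfrac12\mathbb E[(Y_N-Y_N')(T_{Y_N}-T_{Y_N'})]\ge\mathbb E[p_\ell p_h(h-\ell)w].$$

Let $\hat U$ be the upper set generated by $\{X_i:\theta_i>t\}$. By (1), $\sum_{i\le N}f_{\hat U}(X_i,Y_i)\le0$, so $\mathcal E(\hat U)\le2Z_N(t)$. Define $Z_N'(t)$ from the copied labels. By exchangeability,

$$\begin{aligned}\mathbb E[(Y_N-Y_N')1\{\theta_N>t\}]&=\mathbb E\,\frac1N\sum_{i\le N}(Y_i-Y_i')(1_{\hat U}-1_{U^\star})(X_i)\\&\le\mathbb E[Z_N(t)+Z_N'(t)+\mathcal E(\hat U)]\le4\,\mathbb EZ_N(t).\end{aligned}$$

The left side is also at most one. Integrate over $t\in(0,1)$ and apply Proposition B.2. ∎

## D Proof of Theorem 3.1: lower bounds

A *layering* is an increasing Borel map $g:\mathcal X\to\{1,\dots,L\}$. For $\delta>0$, put

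$$S^\uparrow=\{x:P(\uparrow x\cap\{g=g(x)\})\le\delta\},$$

and define $S^\downarrow$ with $\downarrow x$ instead. Let $\beta(L,\delta)$ be the supremum of $\max\{P(S^\uparrow),P(S^\downarrow)\}$ over all layerings. We first bound the width below in terms of $\beta$, and then compare $\beta$ with $D$.

**Lemma D.1.** *Let $\trianglelefteq$ be a reflexive and transitive relation on a set $S$ of $v\ge1$ elements, with $e$ related ordered pairs. Let $Y_i$, $i\in S$, be independent Bernoulli variables with means $\mu_i\in[1/4,3/4]$, and put $\xi(V)=\sum_{i\in V}(Y_i-\mu_i)$. Then, with $c_0=10^{-4}$,*

$$\mathbb E\max_{V\text{ upward closed}}\xi(V)\ge c_0\sqrt{v^3/e}.$$

*Proof.* The left side can only decrease when we pass to a subset. Indeed, the upward closure of an optimizer for the subset adds only terms with conditional mean zero. We may thus assume that $S$ maximizes $v^3/e$ among its nonempty subsets.

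Let $r=e/v\ge1$. Delete all elements with more than $4r$ elements weakly above them or more than $4r$ weakly below them. At least $v/2$ elements remain, and by maximality they form at least $e/8$ related pairs. We work in this remaining set.

Let $V_z=\{i:z\trianglelefteq i\}$. Given the labels, select each $z$ independently with probability

$$p_z=\frac1{8r}\min\Big\{1,\Big(\frac12+\frac{\xi(V_z)}{6\sqrt r}\Big)_+\Big\},$$

and let $V$ be the union of the selected $V_z$. The conditional probability of $i\in V$ is $1-\prod_{z\trianglelefteq i}(1-p_z)$. Its partial derivatives in these $p_z$ are at least $1/2$.

Changing $Y_i$ from $0$ to $1$ decreases no $p_z$. For $z\trianglelefteq i$, it increases $p_z$ by $1/(48r^{3/2})$ whenever $|\xi(V_z\setminus\{i\})|\le2\sqrt r$. By Chebyshev's inequality, this event has probability at least $3/4$. Since $\mu_i(1-\mu_i)\ge3/16$,

$$\mathbb E\,\xi(V)\ge\frac3{16}\cdot\frac12\cdot\frac34\cdot\frac{e/8}{48r^{3/2}}\ge c_0\sqrt{v^3/e}.\qquad∎$$

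**Lemma D.2.** *For all integers $L\ge1$ and real $r\ge1$,*

$$W_{[0,1]}\ge\frac{\beta(L,r/N)}{2(L+r)},\qquad W_{\{0,1\}}\ge\frac{c_0^2\,\beta(L,r/N)}{L^2+r}.$$

*Proof.* Fix a layering $g$ and $\delta=r/N$. By symmetry, it suffices to prove the bounds with $p=P(S^\uparrow)>0$ in place of $\beta$.

For the first bound, let $Y=g(X)/(2L)$. These labels are already increasing, so $T_0\le Y_N$. Let $V$ be the set of $i\le N$ with $X_i\succeq X_N$ and $g(X_i)=g(X_N)$, and put $\varepsilon=1/(2(L+|V|-1))$.

Raise $Y_N$ by $|V|\varepsilon\le1/2$. The fit becomes $(Y_i+\varepsilon1_V(i))_{i\le N}$. Indeed, this vector is increasing, and the residual is orthogonal to it and has a nonpositive inner product with every increasing vector. Hence $w\ge\varepsilon$. Given $X_N\in S^\uparrow$, the mean of $|V|-1$ is at most $r$. Jensen's inequality gives the claim.

For the second bound, let $Y$ be Bernoulli with conditional mean $\mu(X)=1/4+g(X)/(2L)$. On $S=\{i:X_i\in S^\uparrow\}$, write $i\trianglelefteq j$ if $X_i\preceq X_j$ and $g(X_i)=g(X_j)$. Then $\mathbb Ev=Np$ and $\mathbb Ee\le2Npr$. We apply Lemma D.1 given the covariates. The function $\sqrt{v^3/e}$, set to zero at the origin, is jointly convex, so

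$$\mathbb E\max_V\xi(V)\ge\frac{c_0Np}{\sqrt{2r}}\ge\varepsilon Np,\qquad\text{where }\varepsilon=\frac{c_0}{\sqrt{2(L^2+r)}}\le\frac1{2L}.$$

Write $\mu$, $\xi$ and $\theta$ for the vectors of conditional means, centered labels and fitted values. The set $S^\uparrow$ is upward closed within each layer, so $\mu+\varepsilon1_V$ is increasing for every upward closed $V\subseteq S$. The squared error of $\theta$ is no larger than that of this vector, which gives

$$2\langle\xi,\theta-\mu\rangle\ge2\varepsilon\,\xi(V)-\varepsilon^2v.$$

Maximizing over $V$ and taking expectations yields $2\,\mathbb E\langle\xi,\theta\rangle\ge\varepsilon^2Np$. On the other hand, as in the covariance formula of Efron (1986),

$$\mathbb E\langle\xi,\theta\rangle=N\,\mathbb E[\mu(X_N)(1-\mu(X_N))(T_1-T_0)]\le\tfrac N4\,\mathbb E|T_1-T_0|.$$

Hence $\mathbb E|T_1-T_0|\ge2\varepsilon^2p$. ∎

Both laws have increasing regression functions. The binary argument uses only permutation equivariance and the comparison of squared errors, which justifies Remark 3.1.

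*Proof of the lower bounds.* Fix $k$ and $\delta_0\in(0,1]$, and choose $b$ with $k<2^b\le2k$. We encode an increasing Borel function $\varphi:\mathcal X\to\{0,\dots,2^b-1\}$ in $b$ rounds. In the first round, run the procedure of Appendix B.1 with $Q=P$, $B=\mathcal X$ and $U=\{\varphi\ge2^{b-1}\}$. The leading binary digit of $\varphi$ is then known on $B_0^-$ and $B_0^+$. Continue recursively on these two sets with the next digit. At the end, the answers determine the union $R^\ast$ of all undecided sets, and they determine $\varphi$ outside $R^\ast$.

Suppose that all runs of one round are stopped after stage $j$. By (Q2), the pieces obtained so far, in their natural order, form a layering with fewer than $2^{b+1}\le4k$ layers. By (Q3), all undecided sets lie in $S^\uparrow\cup S^\downarrow$ at level $\delta_j$. Their total mass is thus at most $2\beta(4k,\delta_j)$. In particular, $P(R^\ast)\le2\beta(4k,\delta_0)$. By (Q1), the maximal total number $H$ of questions satisfies

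$$H\le8bJ\Lambda,\qquad\text{where }\Lambda=\max_{0\le j\le J}\beta(4k,\delta_j)/\delta_j.$$

Let $F$ be a largest union of $k$ antichains in $\{X_1,\dots,X_m\}$. For $x\in F$, let $\mathrm{ht}(x)\in\{1,\dots,k\}$ be the size of the longest chain in $F$ that ends at $x$. For each $\sigma\in\{0,1\}^F$, the function $\mathrm{ht}-\sigma$ is increasing on $F$. Extend it to $\mathcal X$ by taking its maximum over $F\,\cap\downarrow x$, with value zero if this set is empty.

Two of these $2^{|F|}$ functions that produce the same answers agree outside $R^\ast$. Hence

$$2^{|F|}\le\sum_{\text{answer strings}}2^{\#\{i\le m:\,X_i\in R^\ast\}}.$$

The at most $2^H$ possible strings and their sets $R^\ast$ do not depend on the sample. By Jensen's inequality,

$$D(k,m)\le H+3m\,\beta(4k,\delta_0).\tag{8}$$

Let $q\in\{1,2\}$, and let $W$ denote $W_{[0,1]}$ if $q=1$ and $W_{\{0,1\}}$ if $q=2$. In the definition of $\Psi_q$, it suffices to consider $k^q\le N$. Take $\delta_0=k^q/N$ and $m=\lceil1/\delta_0\rceil$. Then (8) gives $D(k,N/k^q)\le(8bJ+6)\Lambda$. Lemma D.2 with $L=4k$ and $r=N\delta_j\ge k^q$ gives $\Lambda\le CNW$. Since $b,J\le C\log N$, we conclude that $\Psi_q\le CW\log^2N$. ∎

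## E Proof of Theorem 3.3

(a) We first show that $\beta(4,\delta)\to0$ as $\delta\to0$. Otherwise, intersecting $S^\uparrow$ or $S^\downarrow$ with one layer gives sets $S_i$ whose masses are bounded away from zero and which satisfy

$$(P\otimes P)\{(x,x')\in S_i^2:x\preceq x'\}\to0.$$

Along a subsequence, $1_{S_i}$ converges weakly in $L^2(P)$ to a nonzero $f\ge0$. Then $1_{S_i}\otimes1_{S_i}$ converges weakly to $f\otimes f$. It follows that $\iint f(x)f(x')1\{x\preceq x'\}\,dP\,dP=0$. Thus $\{f>0\}$ is an essential antichain, a contradiction.

In (8), $H$ does not depend on $m$. Letting $m\to\infty$ and then $\delta_0\to0$ gives $D(1,m)/m\to0$. By (3), $D(k,m)/m\to0$ for each fixed $k$.

Fix $\varepsilon>0$, and let $\theta_N=T_{Y_N}$. Calibration gives $\mathbb E|\theta_N|\le\mathbb E|Y|$. We can therefore choose a bounded interval $I$ and an integer $r$ such that $\theta_N\in I$ and $[\ell,h]\subseteq[Y_N-r\varepsilon,Y_N+r\varepsilon]$ with probability arbitrarily close to one, uniformly in $N$. Lemma A.1 then shows that $\mathbb P(w>4\varepsilon)\to0$. By (1) and order preservation, $0\le w\le h-\ell$. Uniform integrability gives $\mathbb E[w]\to0$.

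(b) Let $U=\{x:P(S\,\cap\uparrow x)=0\}$ and $Y=1_U(X)$. Then $U$ is an upper set that contains almost every point of $S$. For $i\le n$,

$$\mathbb P(X_i\in U,\ X_i\preceq X_N,\ X_N\in S)=\int_UP(S\,\cap\uparrow x)\,dP(x)=0.$$

Hence, almost surely on $\{X_N\in S\}$, all calibration points above $X_N$ have label one, and all those below it have label zero. The augmented labels are increasing for both values of $y$, so $T_0=0$ and $T_1=1$. ∎

## F Proof of Corollary 4.1

Constants may now depend on $d$ and $M$. For an integer $m\ge1$, put $\rho=(\eta^{d-1}/m)^{1/d}$, so that $m\rho=(m\eta)^{1-1/d}$. We claim that

$$c\min\{m,k(1+m\rho)\}\le D(k,m)\le\min\{m,Ck(1+m\rho)\log(2m)\}.\tag{9}$$

*Lower bound.* There are no ties, so $D(k,m)\ge\min(k,m)$. Cut the coordinate sum into intervals of length $\rho'=\rho/(2M)^{1/d}$. This gives a layering with $L\le C/\rho$ layers. The part of a layer above one of its points lies in a cube of side $\rho'$, so it has mass at most $1/(2m)$. Each sample point is thus maximal in its layer with probability at least $1/2$. Hence $D(L,m)\ge m/2$, and (3) gives the lower bound.

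*Upper bound.* By (3), it suffices to take $k=1$. We use that the largest of at most $Cm$ binomial counts with bounded means has expectation at most $C\log(2m)$.

If $m\eta\ge1$, use a grid of side $\rho\le\eta$. Each cell has mass at most $M/m$. The support meets at most $Cm$ cells, which lie on at most $C(\eta/\rho)^{d-1}=Cm\rho$ diagonals of direction $(1,\dots,1)$. An antichain meets at most one cell on each diagonal, which gives the bound.

If $m\eta<1$, the first coordinates of an antichain differ by at most $2\eta$. They therefore lie in one of $m$ fixed intervals of length $3/m$. The first coordinate has a bounded density, so (9) follows again.

Substitute $m=\lceil N/k^q\rceil$ into (9) and maximize over $k$. The term $k$ contributes $N^{1/(q+1)}$ to $N\Psi_q$. For $q=2$, the term $km\rho$ is of largest order at $k=1$. For $q=1$, it balances $m$ at $k\asymp(N/\eta^{d-1})^{1/(d+1)}$. Theorem 3.1 gives the stated rates.

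*The case $\eta=1$.* The layering above, with $m=\lceil N^{d/(d+1)}\rceil$, has $P(S^\uparrow)=1$ at level $1/m$. Lemma D.2 gives $W_{[0,1]}\ge cN^{-1/(d+1)}$.

For the converse, we show that $D(1,m)\le Cm^{1-1/d}$; compare Brightwell (1992) for uniform covariates. Use a grid with $u=\lceil m^{1/d}\rceil$ cells per side. It has at most $4^{u^{d-1}}$ downward closed sets of cells, since each two-dimensional slice is described by a lattice path of length $2u$.

The cells that meet an antichain generate one such set, and each of them is the last cell of that set on its diagonal. There are at most $du^{d-1}$ diagonals, so these last cells have total mass at most $Md/u$. As in (8),

$$2^{D(1,m)}\le4^{u^{d-1}}\exp(mMd/u).$$

Thus $D(k,N/k)\le C\min\{N/k,\ k^{1/d}N^{1-1/d}\}$ for $k\le N$. The sum in (4) is bounded by two geometric series, and $W_{[0,1]}\le CN^{-1/(d+1)}$. ∎
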